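# Extreme Depth-based Quantile Regions for Light Tails: Univariate Conditions Suffice Exactly up to Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal Q\subset\mathbb R^d$ consist of the points with halfspace depth at most $\beta$, where $\beta$ is chosen to give $\mathcal Q$ a prescribed probability $p$ of order $1/n$. We ask whether $\mathcal Q$ can be estimated for light-tailed data if conditions are imposed only on the one-dimensional projections. Suppose that these are continuous and lie uniformly in the Gumbel domain of attraction. For $d\le3$ we prove that the distribution function of the depth is regularly varying with index one. Under a Weibull-type strengthening of the univariate condition, we construct an affine equivariant estimator with $P(\widehat{\mathcal Q}\Delta\mathcal Q)/p\to0$ in probability. For every $d\ge4$ regular variation can fail under the same conditions, and no estimator is consistent for all distributions satisfying them. The positive results extend to all dimensions if, in addition, the density is comparable to a log-concave one, or the expected numbers of facets and vertices of the sample convex hull have the same order.

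**Key words.** Extreme value statistics, Gumbel domain, halfspace depth, multivariate quantile, random polytope, wet part.

**JEL codes.** C13, C14.

## 1. Introduction

A depth function orders multivariate observations from the center outwards and thereby defines quantiles. For a random vector $X$ in $\mathbb R^d$, $d\ge2$, with distribution $P$, the halfspace depth $HD(x,P)$ is the infimum of $P(H)$ over the closed halfspaces $H$ containing $x$. Write
$$\mathcal Q(\beta)=\{x:HD(x,P)\le\beta\},\qquad w(\beta)=P\mathcal Q(\beta).$$
Given $n$ observations and a very small $p=p_n$, say $p=1/n$, the extreme quantile region is
$$\mathcal Q_n=\mathcal Q(\beta_n),\qquad \beta_n=\sup\{\beta:w(\beta)\le p\}.$$
It serves as an outlier region with false alarm probability $p$, and its boundary supplies stress scenarios.

He and Einmahl (2014) estimate $\mathcal Q_n$ under multivariate regular variation. There the extreme regions are approximately dilations of one set, and $w(\beta)/\beta$ has a finite limit. Light tails behave differently. Already for the normal distribution, $w(\beta)/\beta$ grows like $(\log(1/\beta))^{(d-1)/2}$, so an unbounded number of essentially different halfspaces contribute to the region.

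The purpose of this paper is to determine whether a multivariate tail model is needed at all when tails are light. The depth is a function of the distributions of the projections $u^TX$, and univariate extreme value theory can extrapolate each of these. The difficulty is to find the level $\beta_n$ to which they should be extrapolated. This level is determined by $w$, the probability of a union of infinitely many dependent rare events.

The answer depends on the dimension. For $d\le3$, a uniform Gumbel condition on continuous projections forces $w$ to be regularly varying with index one. A Weibull-type version of the condition then yields a consistent estimator at $p=1/n$. For $d\ge4$, consistent estimation under these conditions alone is impossible. We also give additional conditions that restore the positive results in any dimension.

The estimators of Cai et al. (2011) and Einmahl et al. (2015) likewise rest on multivariate regular variation. Pere et al. (2025) go beyond heavy tails, but assume ellipticity. De Valk (2016) estimates very small probabilities on a logarithmic scale, under a multivariate large deviation principle. Balkema and Embrechts (2007) study multivariate limit laws on remote halfspaces, and Singha et al. (2025) treat the sample depth for light tails inside the convex hull of the data. In convex geometry $\mathcal Q(\beta)$ is called the wet part; see Bárány and Larman (1988), Nagy et al. (2019) and, for general measures, Bárány et al. (2020). Its doubling property for log-concave measures is studied by Giannopoulos and Pafis (2026). For estimation we need ratios of values of $w$ up to a factor $1+o(1)$.

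Section 2 contains the estimator and the main results. Section 3 presents examples, including those behind the impossibility result. All proofs are in Section 4.

## 2. Main Results

Let $X_1,\dots,X_n$ be independent copies of $X$, with empirical measure $P_n$. Let $|\cdot|$ be the Euclidean norm and $\Theta$ the unit sphere.

**Assumption 1.** *For every $u\in\Theta$, the distribution function of $u^TX$ is continuous.*

For $t>0$ define
$$q_u(t)=\min\{r:\mathbb P(u^TX\ge r)\le e^{-t}\},\qquad H_u(t)=\{x:u^Tx\ge q_u(t)\}.$$
Under Assumption 1 the depth is continuous, $P(H_u(t))=e^{-t}$, and $\mathcal Q(e^{-t})=\bigcup_{u\in\Theta}H_u(t)$. In particular $w(\beta)\ge\beta$ for $\beta\le1$.

The next assumption is the usual first-order condition with extreme value index zero, uniformly in the direction. The scales $a_u$ may be of different orders in different directions.

**Assumption 2.** *There are $a_u(t)>0$ such that, for every $s\in\mathbb R$,*
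$$\sup_{u\in\Theta}\left|\frac{q_u(t+s)-q_u(t)}{a_u(t)}-s\right|\to0,\qquad t\to\infty.\tag{1}$$

Extrapolation requires this approximation over a growing range. Let $t_n\to\infty$ and $L_n=t_n'-t_n=o(t_n)$. We call $(t_n)$ and $(t_n')$ *linked* if there are $a_n(u)>0$ such that, for every $M>0$,
$$\sup_{u\in\Theta}\ \sup_{|s|\le M(1+|L_n|)}\left|\frac{q_u(t_n+s)-q_u(t_n)}{a_n(u)}-s\right|\to0.\tag{2}$$
This relation is symmetric and is unaffected by bounded shifts of either sequence. Under Assumption 2 it holds whenever $L_n$ is bounded, by monotonicity of $q_u$. For the normal distribution it holds if $L_n=o(\sqrt{t_n})$.

Let $f_n$ and $v_n$ be the expected numbers of facets and vertices of the convex hull of $X_1,\dots,X_n$.

**Assumption 3.** *At least one of the following holds:*

*(a) $f_n=O(v_n)$;*

*(b) $P$ has a density between $g/K$ and $Kg$, for a log-concave density $g$ and a constant $K$.*

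**For $d\le3$, Assumption 3 is no restriction**, because Euler's formula gives $f_n\le2v_n$.

**Theorem 1.** *Under Assumptions 1–3, and hence under Assumptions 1 and 2 alone if $d\le3$,*
$$\lim_{\beta\downarrow0}\frac{w(\lambda\beta)}{w(\beta)}=\lambda\qquad\text{for all }\lambda>0.$$
*Moreover, $w(e^{-t_n'})\sim e^{t_n-t_n'}w(e^{-t_n})$ whenever $(t_n)$ and $(t_n')$ are linked.*

Theorem 1 tells us how far to extrapolate. Take an intermediate sequence $k=k_n\ge d$. To pass from $\mathcal Q(k/n)$ to $\mathcal Q_n$, the depth level should be divided by $z_n=w(k/n)/p$. We estimate this factor by
$$\hat z=\left\lceil\frac{N}{np}\right\rceil,\qquad N=\#\{i:HD(X_i,P_n)\le k/n\}.$$
Let $X_{[j]}(u)$ be the $j$-th largest of $u^TX_1,\dots,u^TX_n$, and set
$$\hat q_u=X_{[k]}(u)+\frac{\big(X_{[k]}(u)-X_{[k\hat z]}(u)\big)^2}{X_{[k\hat z]}(u)-X_{[k\hat z^2]}(u)},\qquad
\widehat{\mathcal Q}_n=\bigcup_{u\in\Theta}\{x:u^Tx\ge\hat q_u\}.$$
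Put $\widehat{\mathcal Q}_n=\emptyset$ if $\hat z<2$ or $k\hat z^2>n$. The statistic $\hat q_u$ is a Pickands-type quantile estimator (cf. Dekkers and de Haan, 1989) whose spacing equals the extrapolation factor. By construction, $\widehat{\mathcal Q}_n$ is affine equivariant and has a convex complement.

**Theorem 2.** *Suppose that Assumption 1 holds, $k/\log n\to\infty$, $k/n\to0$ and $np/k\to0$. Suppose also one of the following.*

*(L) Assumptions 2 and 3 hold, and $\log(n/k)$ and $\log(nz_n/k)$ are linked.*

*(H) For some $\gamma>0$ and $c(u)>0$, $q_u(t)\sim c(u)e^{\gamma t}$ uniformly in $u$; the ratio $w(\beta)/\beta$ has a finite limit as $\beta\downarrow0$; and $kz_n^2/n\to0$.*

*Then $P\mathcal Q_n\sim p$,*
$$\sup_{x\in\partial\widehat{\mathcal Q}_n}|\log HD(x,P)-\log\beta_n|\xrightarrow{\mathbb P}0
\qquad\text{and}\qquad
\frac{P(\widehat{\mathcal Q}_n\Delta\mathcal Q_n)}p\xrightarrow{\mathbb P}0.\tag{3}$$

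We now fix a class of Weibull-type distributions, defined through the projections only. Let $\mathcal W_d$ consist of the distributions on $\mathbb R^d$ that satisfy Assumptions 1 and 2 and for which there are $\kappa\in(0,1)$ and $C$ such that

- (1) holds uniformly in $|s|\le t^\kappa$;
- $|q_u(t)|\le t^C$ and $a_u(t)\ge t^{-C}$ for all $u\in\Theta$ and all large $t$.

Our main result is the following.

**Theorem 3.** *(a) Let $P\in\mathcal W_d$, and let $d\le3$ or, more generally, let Assumption 3 hold. Take $k=\lceil(\log n)^2\rceil$. Then (3) holds for $p=1/n$, and indeed whenever $np=O(1)$ and $\log(np)=o((\log n)^\kappa)$.*

*(b) Let $d\ge4$ and $p=1/n$. For every sequence of estimators $\widetilde{\mathcal Q}_n$ there is a $P\in\mathcal W_d$, with a density and with $P\mathcal Q_n=p$, such that*
$$\limsup_{n\to\infty}\mathbb P\left(\frac{P(\widetilde{\mathcal Q}_n\Delta\mathcal Q_n)}p>\frac15\right)\ge\frac14.$$
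*Furthermore, $\mathcal W_d$ contains distributions for which $w$ is not regularly varying.*

Thus an estimator that is consistent at $p=1/n$ for every $P\in\mathcal W_d$ exists if and only if $d\le3$.

**Remark 1.** The first two conditions in (H) follow from Assumptions 1–4 of He and Einmahl (2014), by their Lemmas 1 and 5. The same estimator therefore works for their distributions, and the user need not know whether the tails are light or heavy. In that model their estimator allows smaller values of $p$ than ours.

**Remark 2.** Theorem 1 does not extend to a negative extreme value index: for the uniform distribution on a ball, $w(\beta)$ is of order $\beta^{2/(d+1)}$. We do not treat that case, nor rates of convergence or finite-sample performance.

**Remark 3.** A change between dimensions three and four is also known for the size of $\varepsilon$-nets for halfspaces (Matoušek et al., 1990; Pach and Tardos, 2013). Our use of sparse graphs on halfspaces is inspired by Pyrga and Ray (2008).

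## 3. Examples

We first show that $\mathcal W_d$ contains many standard light-tailed models. Their radial structure makes Assumption 3 unnecessary.

**Proposition 1.** *Let $P$ have density $e^{-V}$. Suppose that outside some ball $V$ is locally Lipschitz and, almost everywhere,*
$$c|x|^\tau\le V(x)\le C|x|^\tau,\qquad|\nabla V(x)|\le|x|^C,\qquad|x^T\nabla V(x)-\tau V(x)|\le V(x)^{1-\eta},$$
*where $c,C,\tau>0$ and $0<\eta\le1/2$. Then $P\in\mathcal W_d$, with any $\kappa<\eta$, and the conclusion of Theorem 3(a) holds for every $d$.*

This covers densities proportional to $e^{-g}$, where $g$ is homogeneous of degree $\tau$ and is positive and Lipschitz on $\Theta$. It also covers finite mixtures of nondegenerate normal distributions, with $\tau=2$ and any $\eta<1/2$.

Next we describe the distributions used for Theorem 3(b). Let $d\ge4$, write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{d-2}$, and put $\|x\|=|x'|+|x''|$. Take the following independent random vectors.

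- $\xi$ is uniform on $\{\|x\|\le1\}$.
- $A'\in\mathbb R^2$ and $A''\in\mathbb R^{d-2}$ are standard normal vectors, each multiplied by $\sqrt{2E}$ for an independent standard exponential $E$. Their projections on unit vectors have density $e^{-|r|}/2$.
- $U'$ and $U''$ are uniform on the unit spheres of $\mathbb R^2$ and $\mathbb R^{d-2}$.

Writing $\mathcal L$ for the law, define
$$\mu=\tfrac14\mathcal L\big((A',0)+\xi\big)+\tfrac14\mathcal L\big((0,A'')+\xi\big),\qquad
\sigma_m=\mathcal L\big(\tfrac12r_m(U',U'')+\xi\big),$$
with $r_m=2^m$. Put $h_m=r_m^{(2d-5)/4}e^{-r_m}$ and choose $m_0$ with $\sum_{m\ge m_0}h_m\le1/4$. For a sequence $\omega=(\omega_m)_{m\ge m_0}$ of zeros and ones, let
$$P_\omega=\mu+\sum_m\omega_mh_m\sigma_m+\Big(\frac12-\sum_m\omega_mh_m\Big)\mathcal L(\xi).\tag{4}$$
We shall see that the shells $h_m\sigma_m$ are negligible in every remote halfspace. Nevertheless, when the $m$-th shell is present, it carries almost all the probability of $\mathcal Q(\beta)$ for a suitable $\beta$ of order $e^{-r_m}$.

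## 4. Proofs

Positive constants $c,C$ may change from line to line and may depend on $d$ and $P$. Put
$$\rho(t)=e^tw(e^{-t})\ge1,\qquad\bar\rho(t)=\sup_{0\le r\le t}e^{r-t}\rho(r)\ge\rho(t).$$
Since $w$ is monotone,
$$e^{-s}\le\bar\rho(t+s)/\bar\rho(t)\le e^s,\qquad s\ge0.\tag{5}$$

Until Theorem 1 is proved, Assumptions 1–3 are in force, $t=t_n$ and $t'=t_n'$ are linked, and $L=t'-t$. We set $H_u(\infty)=\emptyset$.

The plan is to cover most of $\mathcal Q(e^{-t})$ by $O(\bar\rho(t))$ halfspaces. We then replace the indicator of their union by the number of components of a sparse graph. This number can be transferred from level $t$ to level $t'$, because it is essentially determined by boundedly many halfspaces at a time.

The first lemma is of Cramér–Wold type; compare Basrak et al. (2002) and Boman and Lindskog (2009).

**Lemma 1.** *For fixed $m$, uniformly in $u_1,\dots,u_m\in\Theta$ and $s_1,\dots,s_m\in[-1,\infty]$,*
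$$e^tP\Big(\bigcap_jH_{u_j}(t+s_j)\Big)-e^{t'}P\Big(\bigcap_jH_{u_j}(t'+s_j)\Big)\to0.$$

*Proof.* Let $u_j$ and $s_j$ depend on $n$, and pass to subsequences as needed. If some $s_j\to\infty$, both terms vanish in the limit. So assume that the $s_j$ have finite limits.

Put $Y_j=(u_j^TX-q_{u_j}(t))/a_n(u_j)$. Define measures on $\mathbb R^m$ by $\mu_n=e^t\mathcal L(Y)$ and $\mu_n'=e^{t'}\mathcal L(Y-L\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. Inverting (2) gives
$$\mathbb P\big(u^TX>q_u(t)+za_n(u)\big)=e^{-t-z+o(1)},\tag{6}$$
uniformly in $u$ and $|z|\le M(1+|L|)$, for every $M$. Hence $\mu_n(y_j>z)$ and $\mu_n'(y_j>z)$ tend to $e^{-z}$.

We may therefore assume that $\mu_n\to\mu_\infty$ and $\mu_n'\to\mu_\infty'$ vaguely on $\mathbb R^m$. The limits give mass at most $e^{-z}$ to $\{y_j>z\}$ and no mass to $\{y_j=z\}$. Both sequences are tight on upper orthants. They are also tight on halfspaces $\{\lambda^Ty\ge s\}$ with all $\lambda_j>0$, since upper bounds on all coordinates imply lower bounds there. It thus suffices to show that $\mu_\infty=\mu_\infty'$.

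Fix $s$ and such a $\lambda$ with $\sum\lambda_j=1$. Suppose that $\mu_n(\lambda^Ty>s)\to\alpha>0$ along a subsequence. Then $\lambda^TY$ is a nonconstant affine function of $X$. Applying (6) to its direction gives $b_n>0$ with
$$\mu_n(\lambda^Ty>s+b_nz)=\alpha e^{-z+o(1)},$$
while the union bound gives
$$\mu_n(\lambda^Ty>s+z)\le me^{-s-z+o(1)}.$$
Both hold uniformly in $|z|\le2W$, where $W=M(1+|L|)$. Take $z=W$ in the first relation if $b_n\ge1$, and $z=-W$ otherwise. Comparison with the second yields
$$\min(|b_n-1|,1)\,W\le\log(m/\alpha)-s+o(1).$$
As $M$ is arbitrary, $(b_n-1)(1+|L|)\to0$. Consequently
$$\mu_n'(\lambda^Ty>s)=e^L\alpha e^{-L/b_n+o(1)}\to\alpha.$$
The same argument applies with $\mu_n$ and $\mu_n'$ interchanged. So $\lambda^Ty$ has the same image measure under $\mu_\infty$ and $\mu_\infty'$, for every $\lambda\in(0,\infty)^m$.

It follows that $(\lambda^Ty-s)_+^{r+1}$ has the same integral under both limits, for each integer $r\ge0$. For $\lambda\in[1/2,2]^m$ and $\lambda^Ty>s$ we have $\max_jy_j\ge-C$ and $|y|\le C(1+|\max_jy_j|)$, with $C$ depending on $m$ and $s$. The exponential marginal bounds therefore allow us to differentiate $r$ times at $\lambda=\mathbf 1$. We find that the finite measures $(\mathbf 1^Ty-s)_+\,\mu_\infty(dy)$ and $(\mathbf 1^Ty-s)_+\,\mu_\infty'(dy)$ have the same moments. By the same bounds they have exponential moments, so they coincide. Let $s\to-\infty$. □

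Consider a finite graph with vertex set $\mathcal V$ and edge set $\mathcal E$, each vertex $v$ carrying a label $(u_v,s_v)\in\Theta\times[-1,\infty]$. Let $\chi(x)$ be the number of connected components of the subgraph induced by $\{v:x\in H_{u_v}(t+s_v)\}$. Define $\chi'(x)$ in the same way with $t'$. We count components locally, as in Chazelle et al. (2005).

**Lemma 2.** *There is a sequence $\delta_n\to0$ such that, for all labelled graphs,*
$$\Big|e^t\int\chi\,dP-e^{t'}\int\chi'\,dP\Big|\le\delta_n(\#\mathcal V+\#\mathcal E).$$

*Proof.* Fix $M$. Call a connected vertex set *small* if it has at most $M$ vertices, all of degree at most $M$ in the whole graph. There are at most $C_M\#\mathcal V$ small sets.

A small set is a component at $x$ exactly when $x$ lies in the halfspaces of all its members and in none of the halfspaces of its outside neighbors. By inclusion–exclusion, the probability of this event is a signed sum of at most $2^{M^2}$ probabilities of intersections of at most $M+M^2$ halfspaces. By Lemma 1, small components contribute $o(1)\#\mathcal V$ to the difference.

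The number of other components is at most $1/M$ times the number of vertices present, plus the number of vertices present of degree above $M$. They contribute at most $e(\#\mathcal V+2\#\mathcal E)/M$ to either term. Let $n\to\infty$ and then $M\to\infty$. □

Almost surely $X_1,\dots,X_d$ span a hyperplane, which bounds two closed halfspaces. Let $\Lambda(\mathcal A)$ be the expected number of these that belong to a collection $\mathcal A$, and put $\Psi(b)=\Lambda\{H:P(H)\le b\}$. Then
$$f_\nu=\binom\nu d\int(1-b)^{\nu-d}\,d\Psi(b),\qquad\nu>d.\tag{7}$$

**Lemma 3.** *For all $r\ge0$, $\Psi(e^{-r})\le Ce^{-dr}\bar\rho(r)$.*

*Proof.* We need only consider large $r$.

*Under Assumption 3(a).* As in Efron (1965), $v_\nu/\nu$ is the probability that $X_\nu$ lies outside the convex hull of $X_1,\dots,X_{\nu-1}$. In that event it lies in the outer halfspace of some facet. If this halfspace has probability at most $M/\nu$, then $X_\nu\in\mathcal Q(M/\nu)$. Hence, for $M\ge1$ and large even $\nu$,
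$$v_\nu\le\nu w(M/\nu)+\binom{\nu-1}d\int_{b>M/\nu}\nu b(1-b)^{\nu-1-d}\,d\Psi(b)\le M^2\bar\rho(\log\nu)+Ce^{-M/4}f_{\nu/2}.$$
Here we used (7) and $\nu be^{-(\nu/2-1)b}\le Ce^{-M/4}$ for $\nu b>M$.

For a large fixed $M$ this gives $f_\nu\le C\bar\rho(\log\nu)+f_{\nu/2}/4$. By (5) and induction, $f_\nu\le C\bar\rho(\log\nu)$ along the powers of two. By (7), $\Psi(1/\nu)\le C\nu^{-d}f_\nu$. Monotonicity of $\Psi$ and (5) give the claim.

*Under Assumption 3(b).* We adapt the cap covering argument of Bárány and Larman (1988). A log-concave density with mean zero and identity covariance is at least $c$ on $\{|x|\le1/9\}$ and at most $Ce^{-c|x|}$ everywhere, with constants depending only on $d$ (see Kim and Samworth, 2016).

Put $\beta=e^{-r}$, and apply this to the standardized restriction of $g$ to $H_u(r)$. We obtain a point $x_u$ and a centered ellipsoid $E_u$, with volume $|E_u|$ and associated norm $\|\cdot\|_u$, such that $x_u+2E_u\subset H_u(r)$,
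$$g\ge\frac{c\beta}{|E_u|}\ \text{ on }x_u+2E_u,\qquad g(x)\le\frac{C\beta}{|E_u|}e^{-c\|x-x_u\|_u}\ \text{ on }H_u(r).\tag{8}$$
Choose a maximal disjoint family of sets $x_u+E_u$. Each lies in $\mathcal Q(\beta)$ and has probability at least $c\beta$, so there are at most $C\rho(r)$ of them.

For any $v\in\Theta$, the set $x_v+E_v$ meets a chosen $x_u+E_u$ at some point $y$. Evaluating (8) at $y$ shows that $|E_u|$ and $|E_v|$ are comparable. Let $D=\operatorname{conv}(E_u\cup E_v)$. By log-concavity, $g\ge c\beta/|E_u|$ on $y+D$. By symmetry, at least half of this set lies in $H_u(r)$. Thus $|D|\le C|E_u|$, which implies $E_v\subset CE_u$.

Consequently the upper bound in (8) for $u$ also holds on $H_v(r)$, with other constants. The set $B_u$ on which this new bound holds has $P(B_u)\le C\beta$. Every halfspace of probability at most $\beta$ lies in some $H_v(r)$, and hence in one of the $B_u$. Therefore $\Psi(\beta)\le2\sum_uP(B_u)^d\le C\rho(r)\beta^d$. □

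From now on $0<\varepsilon<1/2$.

**Lemma 4.** *There are $J\le C_\varepsilon\bar\rho(t)$ halfspaces $H_j=H_{u_j}(t)$ such that $P(H_j\setminus H_i)\ge c_\varepsilon e^{-t}$ for $i<j$, and*
$$e^tP\Big(\bigcup_{j\le J}H_j\Big)\ge(1-\varepsilon)e^{-\varepsilon}\rho(t+\varepsilon)-\varepsilon\bar\rho(t).$$

*Proof.* Put $\beta=e^{-t}$ and $\delta=(1-e^{-\varepsilon})\beta/(d+1)$. We claim that
$$\Lambda\{H:x\in H,\ P(H)\le\beta\}\ge\delta^d\qquad\text{for }x\in\mathcal Q(e^{-\varepsilon}\beta).\tag{9}$$
Choose an affine function $\ell_0$ with $\ell_0(x)=1$ and $P(\ell_0\ge0)\le e^{-\varepsilon}\beta+\delta$.

Suppose that $i\le d$, and that $\ell_{i-1}$ equals $1$ at $x$ and vanishes at $X_1,\dots,X_{i-1}$. Choose measurably a nonzero affine function $\psi$ vanishing at $x,X_1,\dots,X_{i-1}$. Put $\theta(y)=-\ell_{i-1}(y)/\psi(y)$. By Assumption 1, given the earlier points, $\theta(X_i)$ is well defined and has a continuous distribution. So there is a $\theta_0$ with $P(|\theta|\le\theta_0)=\delta$.

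If $|\theta(X_i)|\le\theta_0$, set $\ell_i=\ell_{i-1}+\theta(X_i)\psi$. This function equals $1$ at $x$ and vanishes at $X_1,\dots,X_i$. Also $\{\ell_i\ge0\}\subset\{\ell_{i-1}\ge0\}\cup\{|\theta|\le\theta_0\}$. All $d$ steps succeed with probability $\delta^d$, and then $P(\ell_d\ge0)\le\beta$. This proves (9).

Draw $J_0=\lceil\delta^{-d}\Psi(\beta)\log(1/\varepsilon)\rceil$ independent halfspaces from the normalized restriction of $\Lambda$ to $\{P(H)\le\beta\}$. By (9), each point of $\mathcal Q(e^{-\varepsilon}\beta)$ is missed with probability at most $\varepsilon$. Some realization thus covers probability at least $(1-\varepsilon)w(e^{-\varepsilon}\beta)$. By Lemma 3, $J_0\le C_\varepsilon\bar\rho(t)$.

Enlarge each halfspace to the parallel $H_u(t)$. Go through them in order, discarding any that adds probability less than $\varepsilon\beta/C_\varepsilon$ to the union of those already kept. The total loss is at most $\varepsilon\beta\bar\rho(t)$. □

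The graph will come from an auxiliary polytope. For a facet $F$ of a polytope, let $H_F$ be its closed outer halfspace. Call $F$ *heavy* if $P(H_F)>e^{-t'+2\varepsilon}$, and *light* otherwise. Put
$$S=\sum_{F\text{ heavy}}\big(e^{t'}P(H_F)\big)^{d+1}.$$

**Lemma 5.** *For every $\eta>0$ there is a $K=K_{\varepsilon,\eta}$ with the following property. For all large $n$ there is a random $d$-dimensional polytope $Z$, each facet of which has at most $2^d$ vertices, such that*

*(i) $\mathbb P(Z\cap H_u(t')\ne\emptyset)\le\eta$ for every $u\in\Theta$;*

*(ii) the expected number of facets is at most $K\bar\rho(t')$;*

*(iii) $\mathbb ES\le\eta\bar\rho(t')$.*

*Proof.* Fix an integer $m\ge10$, to be chosen large, and take $\nu=\lfloor me^{t'-1-\varepsilon}\rfloor\ge e^{t'}$ independent points from $P$. Let $Z$ be the convex hull of all averages of $m$ distinct points. This is the $k$-set polytope of Edelsbrunner et al. (1997) or, equivalently, a zonoid region of Koshevoy and Mosler (1997). Its support function $h(u)$ is the average of the $m$ largest projections on $u$.

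Almost surely the points are in general position. The face with normal $u$ is obtained by breaking ties at the $m$-th largest projection in all possible ways. If it is a facet $F$, exactly $d$ points are tied, so $F$ has at most $2^d$ vertices. These $d$ points span the boundary of a halfspace $H\supset H_F$ that contains fewer than $m$ of the other points.

Represent the projections through uniform order statistics and apply Assumption 2. Uniformly in $u$, the variable $(h(u)-q_u(t'))/a_u(t')$ converges in distribution to $D_m-1-\varepsilon$, where
$$D_m=\frac1m\sum_{i=1}^m\log\frac m{\Gamma_i}=\log\frac m{\Gamma_{m+1}}+\frac1m\sum_{i=1}^m\log\frac{\Gamma_{m+1}}{\Gamma_i}$$
and the $\Gamma_i$ are the arrival times of a unit Poisson process. The last sum is distributed as a sum of $m$ independent standard exponentials. Chernoff's bound gives, for large $n$,
$$\sup_u\mathbb P\big(h(u)\notin[q_u(t'-2\varepsilon),q_u(t'))\big)\le C_\varepsilon e^{-c_\varepsilon m}.\tag{10}$$
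The same holds with $\nu-d$ points. This proves (i) for large $m$.

Now condition on $d$ of the points. Let $H$ be one of the two halfspaces they determine, with normal $u$ and $P(H)=b$. The probability that $H$ gives a facet is at most
$$\mathbb P(\operatorname{Bin}(\nu-d,b)<m)\le e^{m-\nu b/2}.$$
If that facet is heavy, then $h(u)<q_u(t'-2\varepsilon)$. This inequality persists when $h(u)$ is computed from the other $\nu-d$ points. Use (10) if $\nu b\le4m$ and the binomial bound otherwise. The probability that $H$ gives a heavy facet is then at most $C_\varepsilon e^{-c_\varepsilon(m+\nu b)}$.

By Lemma 3 and (5), $\Psi(ie^{-t'})\le Ci^{d+1}e^{-dt'}\bar\rho(t')$ for $i\ge1$. Split the range of $b$ at the points $ie^{-t'}$ and use $e^{t'}\le\nu\le me^{t'}$. This gives
$$\mathbb ES\le C_\varepsilon\nu^d\int(e^{t'}b)^{d+1}e^{-c_\varepsilon(m+\nu b)}\,d\Psi(b)\le C_\varepsilon m^de^{-c_\varepsilon m}\bar\rho(t'),$$
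which proves (iii) for large $m$. In the same way, the expected number of facets is at most $\nu^d\int e^{m-\nu b/2}d\Psi(b)\le Cm^de^m\bar\rho(t')$. □

**Proposition 2.** $\rho(t)-\rho(t')=o\big(\bar\rho(t)+\bar\rho(t')\big)$.

*Proof.* Take $H_1,\dots,H_J$ from Lemma 4 and put $H_j'=H_{u_j}(t')$. By Lemma 1, for large $n$ we have $P(H_j'\setminus H_i')\ge c_\varepsilon e^{-t'}/2$ for all $i<j$.

We use the packing bound of Haussler (1995). Under any probability measure, a family of halfspaces whose pairwise symmetric differences have measure at least $\delta$ has at most $C\delta^{-(d+1)}$ members. Applied to $P(\cdot\mid B)$, it gives
$$\#\{j:H_j'\subset B\}\le C_\varepsilon\big(e^{t'}P(B)\big)^{d+1}\tag{11}$$
for every Borel set $B$.

Fix $\eta\in(0,\varepsilon)$ and a realization of $Z$ from Lemma 5. Let $I=\{j:H_j'\cap Z=\emptyset\}$.

*Step 1: attaching halfspaces to facets.* For each proper face $G$ of $Z$, let $\phi(G)$ be a facet $F\supset G$ with minimal $P(H_F)$.

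Let $j\in I$. The vector $u_j$ belongs to the normal cone of a vertex $G_0$. Subtract from it the largest multiple of the outer normal of $\phi(G_0)$ that leaves it in this pointed cone. The remainder lies in the normal cone of an edge $G_1\supset G_0$. Continuing, we obtain a flag of faces $G_0\subset\dots\subset G_{d-1}$ such that $u_j$ is a nonnegative combination of the normals of $\phi(G_0),\dots,\phi(G_{d-1})$.

All these facets contain $G_0$, and $H_j'$ misses $Z$. Hence
$$H_j'\subset\bigcup_{i=0}^{d-1}H_{\phi(G_i)}.\tag{12}$$
By the choice of $\phi$, each halfspace on the right has probability at most $P(H_{G_{d-1}})$.

Discard $j$ if the facet $G_{d-1}$ is heavy. Each facet belongs to at most $C$ flags, so by (11) at most $C_\varepsilon S$ indices are discarded. For the remaining indices, all facets in (12) are light.

*Step 2: the graph.* The vertices are the remaining $j\in I$, labelled $(u_j,0)$, and the light facets. A light facet $F$ receives the label $(u,s)$, $s\ge-2\varepsilon$, for which $H_F=H_u(t'+s)$ up to a null set. Join two light facets if they share a $(d-2)$-face, and join $j$ to the facets in (12). Each facet is adjacent to at most $C$ others, so
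$$\#\mathcal V+\#\mathcal E\le C(J+\#\{\text{facets of }Z\}).$$

For any $x$, the set of all facets $F$ with $x\in H_F$ is empty or connected under adjacency. By polarity, this is the familiar fact that the vertices of a polytope lying in a halfspace induce a connected subgraph. Removing one heavy facet creates at most $C$ additional components. By (12), adding the vertices $j$ with $x\in H_j'$ creates none. Hence, almost everywhere,
$$\chi'\le\mathbb 1_{\mathcal Q(e^{-t'+2\varepsilon})}+C\sum_{F\text{ heavy}}\mathbb 1_{H_F}.$$
On the other hand, $\chi\ge1$ on $H_j$ for every remaining $j$. Lemma 2 now yields
$$e^tP\Big(\bigcup_{j\in I}H_j\Big)\le e^{2\varepsilon}\rho(t'-2\varepsilon)+C_\varepsilon S+C\delta_n(J+\#\{\text{facets of }Z\}).$$

*Step 3: averaging over $Z$.* By Lemma 5(i), each point of $\bigcup_{j\le J}H_j$ belongs to the union on the left with probability at least $1-\eta$. Taking expectations and using Lemmas 4 and 5,
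$$(1-\eta)\big[(1-\varepsilon)e^{-\varepsilon}\rho(t+\varepsilon)-\varepsilon\bar\rho(t)\big]\le e^{2\varepsilon}\rho(t'-2\varepsilon)+C_\varepsilon\eta\bar\rho(t')+o\big(\bar\rho(t)+\bar\rho(t')\big).$$
Here $C_\varepsilon$ does not depend on $\eta$, so we may take $C_\varepsilon\eta\le\varepsilon$. By (5), for large $n$,
$$\rho(t+\varepsilon)-\rho(t'-2\varepsilon)\le C\varepsilon\big(\bar\rho(t)+\bar\rho(t')\big),$$
with an absolute constant $C$. Apply this to the linked sequences $t-\varepsilon$ and $t'+2\varepsilon$, and then interchange $t$ and $t'$. Since $\varepsilon$ is arbitrary, the result follows. □

**Proof of Theorem 1.** Sequences with bounded difference are linked. Proposition 2 and (5) therefore give
$$\sup_{0\le s\le1}|\rho(r+s)-\rho(r)|=o(\bar\rho(r)),\qquad r\to\infty.$$
Call $r$ *good* if $\rho(r)\ge\bar\rho(r)/2$. The function $e^r\rho(r)$ is locally bounded and tends to infinity. Any point of $[0,R]$ at which it exceeds half its supremum over $[0,R]$ is good. So there are arbitrarily large good points.

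If $r$ is good and large, then for $0\le s\le1$,
$$0.9\le\rho(r+s)/\rho(r)\le1.1,\qquad\bar\rho(r+s)\le\max(2e^{-s},1.1)\rho(r).$$
Thus $r+1$ is good, and $\bar\rho\le3\rho$ on $[r,r+1]$. By induction, $\bar\rho\le3\rho$ from some point on.

Proposition 2 now gives $\rho(t_n')/\rho(t_n)\to1$ for all linked sequences. This is the second assertion, and the first is the case of a constant difference. □

**Proof of Theorem 2.** Put $t=\log(n/k)$ and $L=\log z_n$. Since $z_n\ge k/(np)$, we have $L\to\infty$. Also $kz_n^2/n\to0$ in both cases, because $L=o(t)$ under (L). For every fixed $s$,
$$\rho(t+s)\sim\rho(t)\sim\rho(t+L+s).\tag{13}$$
This is immediate under (H). Under (L) it follows from Theorem 1, and Assumption 3 is not used again. By (13),
$$w(e^{-t-L-s})\sim e^{-s}p.\tag{14}$$
Hence $\beta_n\sim e^{-t-L}$ and $P\mathcal Q_n\sim p$.

Halfspaces form a Vapnik–Chervonenkis class and $k/\log n\to\infty$. So (Alexander, 1987, Theorem 5.1)
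$$\sup_{H:\,P(H)\ge k/(3n)}\left|\frac{P_n(H)}{P(H)}-1\right|\xrightarrow{\mathbb P}0.$$
For each $\varepsilon\in(0,1)$ it follows that, with probability tending to one,
$$\mathcal Q(e^{-t-\varepsilon})\subset\{x:HD(x,P_n)\le k/n\}\subset\mathcal Q(e^{-t+\varepsilon})$$
and
$$q_u(\log(n/j)-\varepsilon)\le X_{[j]}(u)\le q_u(\log(n/j)+\varepsilon),\qquad u\in\Theta,\ k\le j\le n/3.\tag{15}$$
The inclusions place $N$ between two binomial variables whose means tend to infinity. With (13) they give $N/(nw(k/n))\to1$, and so $\hat z/z_n\to1$, in probability.

Under (L), relations (2) and (15) give, uniformly in $u$,
$$X_{[k\hat z^i]}(u)=q_u(t)+a_n(u)\big(-iL+o_{\mathbb P}(1)\big),\qquad i=0,1,2.$$
Therefore $\hat q_u=q_u(t)+a_n(u)(L+o_{\mathbb P}(1))$.

Under (H) we get $X_{[k\hat z^i]}(u)=c(u)e^{\gamma(t-iL)}(1+o_{\mathbb P}(1))$ uniformly in $u$. Since $L\to\infty$, this gives $\hat q_u=c(u)e^{\gamma(t+L)}(1+o_{\mathbb P}(1))$.

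In both cases, with probability tending to one, $q_u(t+L-\varepsilon)\le\hat q_u\le q_u(t+L+\varepsilon)$ for all $u$. Then
$$\mathcal Q(e^{-t-L-\varepsilon})\subset\widehat{\mathcal Q}_n\subset\mathcal Q(e^{-t-L+\varepsilon}).$$
The same inclusions hold for $\mathcal Q_n$ when $n$ is large. Now (3) follows from (14) and the continuity of the depth. □

**Lemma 6.** *If $P\in\mathcal W_d$, then $\log\rho(t)=O(\log t)$ as $t\to\infty$.*

*Proof.* The bound on $q_u$ in the coordinate directions gives an $R\in[1,t^C]$ with $\mathbb P(|X|>R)\le e^{-t}$. Let $\delta=\min(1,\inf_ua_u(t))/(2R)$, and take a $\delta$-net of $\Theta$ with at most $t^C$ points.

Let $x\in H_u(t)$ with $|x|\le R$, and let $v$ be a net point within $\delta$ of $u$. For large $t$,
$$\mathbb P(v^TX\ge v^Tx)\le e^{-t}+\mathbb P\big(u^TX\ge q_u(t)-a_u(t)\big)\le4e^{-t}.$$
So $x\in H_v(t-\log4)$, and $\rho(t)\le1+4t^C$. □

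**Proof of Theorem 3(a).** With $t=\log(n/k)$, Lemma 6 gives
$$\log z_n=\log\rho(t)+\log k-\log(np)=o(t^\kappa).$$
Thus $t$ and $t+\log z_n$ are linked, and Theorem 2 applies. □

**Proof of Proposition 1.** Let $A$ be a closed union of halfspaces, with $T=-\log P(A)$ large. Halfspaces that meet a given ball have probability bounded below, so $A$ is far from the origin.

If $x\in A$ and $V(x)\le T$, then $A$ contains a half-ball at $x$ of radius $T^{-C}$ on which $V\le V(x)+1$. Hence $V\ge T-C\log T$ throughout $A$. Also $\mathbb P(V(X)>v)\le Cv^{d/\tau}e^{-v}$ for large $v$. Together these give $\mathbb E(V(X)\mid X\in A)=T+O(\log T)$.

Let $T(y)=-\log P(e^yA)$. A change of variables and Jensen's inequality show that, for $|y|\le1$,
$$T'(y)=\mathbb E\big(X^T\nabla V(X)\mid X\in e^yA\big)-d=\tau T(y)\big(1+O(T(y)^{-\eta})\big).$$
If $T=t+O(\log t)$ and $\kappa<\eta$, it follows that, uniformly in $A$ and $|s|\le2t^\kappa$,
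$$P(e^{s/(\tau t)}A)=e^{-s+o(1)}P(A).\tag{16}$$

Taking $A=H_u(t)$ gives (1) uniformly in $|s|\le t^\kappa$, with $a_u(t)=q_u(t)/(\tau t)$. Since $1\le q_u(t)\le Ct^{1/\tau}$ for large $t$, we have $P\in\mathcal W_d$.

By Lemma 6 we may now take $A=\mathcal Q(e^{-t})$ in (16). The halfspace case shows that, for any $\varepsilon>0$ and large $t$, the region $\mathcal Q(e^{-t-s})$ lies between the sets $e^{(s\pm\varepsilon)/(\tau t)}A$. Hence $\rho(t+s)/\rho(t)\to1$ uniformly in $|s|\le t^\kappa$. This supplies (13), so the proofs of Theorems 2 and 3(a) apply without Assumption 3. □

**Proof of Theorem 3(b).** We use the distributions (4). All estimates below are uniform in $\omega$.

*Step 1: the projections.* Normalize $u$ by $\max(|u'|,|u''|)=1$, so that $\max_uu^Tx=\|x\|$. Write $\min(|u'|,|u''|)=1/(1+\alpha)$ with $\alpha\in[0,\infty]$. For $r\ge2$,
$$\mu(u^Tx\ge r)=e^{-r}\psi_u(r),\qquad\psi_u(r)=\tfrac18\,\mathbb E\big[e^{u^T\xi}\big(1+e^{-\alpha(r-u^T\xi)}\big)\big].$$
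Uniformly in $u$ we have $c\le\psi_u(r)\le C$ and $|\psi_u'(r)|\le C/r$.

If $U$ is uniform on the unit sphere of $\mathbb R^j$, then $\mathbb Ee^{aU_1}$ increases in $a>0$ and is at most $Ce^aa^{-(j-1)/2}$. Apply this with $j=2$ and $j=d-2$. Markov's inequality gives
$$h_m\sigma_m(u^Tx\ge r)\le Ch_me^{r_m-r}r_m^{-(d-2)/2}=Cr_m^{-1/4}e^{-r}.$$
The left side vanishes unless $r_m\ge r-1$. Summing over $m$,
$$P_\omega(u^Tx\ge r)=e^{-r}\psi_u(r)\big(1+O(r^{-1/4})\big).$$
Thus $q_u(t)=t+O(1)$, and $q_u(t+s)-q_u(t)=s+O(|s|/t+t^{-1/4})$ for $|s|\le t/2$. It follows that $P_\omega\in\mathcal W_d$ and that
$$ce^{-\|x\|}\le HD(x,P_\omega)\le Ce^{-\|x\|}.\tag{17}$$

All projections have strictly increasing distribution functions. Moving a point into a minimizing halfspace therefore lowers its depth. So $\{HD=\beta\}$ lies in the boundary of the convex set $\{HD\ge\beta\}$. Since $P_\omega$ has a density, $w$ is continuous and $P_\omega\mathcal Q_n=p$.

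*Step 2: the shells dominate.* The unit sphere of $\mathbb R^j$ can be covered by $Cr^{(j-1)/2}$ caps of angular radius $r^{-1/2}$. A vector of length at least $r$ has projection at least $r-1/2$ on the center of one of them. As $d\ge4$, this gives $\mu(\|x\|\ge r)\le Cr^{(d-3)/2}e^{-r}$ for large $r$. Hence, for each fixed $K$,
$$\mu(\|x\|\ge r_m-K)=o(h_m),\qquad\sum_{l>m}h_l=o(h_m).\tag{18}$$
The measure $\sigma_m$ is carried by $\{r_m-1\le\|x\|\le r_m+1\}$. If all $\omega_m=1$, then (17) and (18) give $w(Ce^{-r_m})\ge h_m$ and $w(ce^{-r_m})=o(h_m)$ for suitable constants. So $w$ is not regularly varying.

*Step 3: reduction to testing.* Take $n=n_m=\lfloor1/(2h_m)\rfloor$, so that $p\sim2h_m$. By (17) and (18), the region $\mathcal Q(Ce^{-r_m})$ contains the $m$-th shell and has probability at most $(1+o(1))h_m<p$. Hence that shell lies in $\mathcal Q_n$.

On the earlier shells and on the support of $\xi$, the depth is at least $ce^{-r_m/2}>p\ge\beta_n$. These sets therefore miss $\mathcal Q_n$. Consequently
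$$\mu(\mathcal Q_n)=p-\omega_mh_m-o(h_m)=\big(1-\tfrac12\omega_m+o(1)\big)p.$$
Since $\mu\le P_\omega$, for large $m$ the inequality $P_\omega(\widetilde{\mathcal Q}_n\Delta\mathcal Q_n)\le p/5$ implies
$$\omega_m=\mathbb 1\{\mu(\widetilde{\mathcal Q}_n)<3p/4\}.$$

The right side is a function of the sample. Changing $\omega_m$ alone changes the law of the sample by at most $nh_m\le1/2$ in total variation. If the coordinates of $\omega$ are independent fair coin tosses, every test for $\omega_m$ thus errs with probability at least $1/4$.

Let $e_m(\omega)$ be the probability, under $P_\omega$ and at sample size $n_m$, that $P_\omega(\widetilde{\mathcal Q}_n\Delta\mathcal Q_n)>p/5$. We have shown that the average of $e_m(\omega)$ over $\omega$ is at least $1/4$ for all large $m$. By the reverse Fatou lemma, some $\omega$ has $\limsup_me_m(\omega)\ge1/4$. □
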